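# WHERE THE POSTERIOR DENSITY OF MUTUAL INFORMATION IS NOT SMOOTH

Claude

*Autonomous unpublished manuscript*

## Breakpoints for Mutual Information and Chi-Squared at the Values of Win-Lose Games

Abstract: Wolf and Wolpert computed posterior moments of the mutual information and of chi-squared because the posterior densities themselves are hard to obtain. This paper determines where those densities are singular. Under any Dirichlet prior and for any data, the density of the mutual information is real-analytic except at the numbers $-\log v$, where $v$ is the value of a zero-sum game with payoffs 0 and 1 that fits in the table. Every such number is a singular point for suitable data. Under almost every prior, all of them are singular for all data. For a $k\times k$ table, every prior and every data set give $k^{\Theta(k)}$ singular points. The singular points for chi-squared are the numbers $1/v-1$.

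## 1. BACKGROUND

Take two random variables with $r\ge2$ and $s\ge2$ states, and put $k=\min(r,s)$. Their joint distribution is a table $\mathbf p=(p_c)$ with cells $c=(i,j)$, row sums $x_i$ and column sums $y_j$. Independent samples give a table of counts $\mathbf n$. A Dirichlet prior has density proportional to $\prod_c p_c^{\alpha_c-1}$, where the $\alpha_c>0$ need not be equal. The uniform prior has all $\alpha_c=1$. The posterior is Dirichlet with parameters $\nu=\mathbf n+\alpha$.

The functions of interest are the mutual information and chi-squared,

$$M(\mathbf p)=\sum_{ij}p_{ij}\log\frac{p_{ij}}{x_iy_j},\qquad \chi^2(\mathbf p)=\sum_{ij}\frac{p_{ij}^2}{x_iy_j}-1. \tag{1}$$

Wolf and Wolpert [1] pose the problem of finding their posterior densities, and then compute the first two moments instead. Hutter [2] and Hutter and Zaffalon [3] expand the first four moments of $M$ for large samples and fit smooth curves to them. Here we ask at which points the true density fails to be smooth.

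Let $f_\nu$ be the posterior density of $M$, regarded as a function on the real line. It exists because $M$ is analytic and non-constant on the open simplex. Call $t$ a *breakpoint* if the density is not $C^\infty$ on any neighborhood of $t$. One might expect breakpoints only at $\log 1,\dots,\log k$. There are many more.

A *win-lose game* is a matrix $A$ with entries 0 and 1. Its value is $\mathrm{val}(A)=\max_x\min_y x^TAy$, where $x$ and $y$ are probability vectors. Let $V_k$ be the set of positive values of $k\times k$ win-lose games, and put

$$T_k=\{-\log v:\ v\in V_k\}. \tag{2}$$

For example, $T_3$ consists of the logarithms of $1,\frac32,2,3$, and $T_4$ of the logarithms of $1,\frac43,\frac32,\frac53,2,\frac52,3,4$. We prove the following.

- For every Dirichlet prior and all data, $f_\nu$ is real-analytic off $T_k$ (Thm. 7).
- For square tables, every Dirichlet prior and all data, at least half of the $k^{\Theta(k)}$ points of $T_k$ are breakpoints (Thms. 2 and 8).
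- For every Dirichlet prior, each point of $T_k$ is a breakpoint for an explicit family of data sets (Thm. 9).
- For almost every Dirichlet prior and all data, the set of breakpoints is exactly $T_k$ (Thm. 10).

Theorems 8 and 9 also give the exact order of the singularities. We do not decide whether the exceptional null set of priors in Thm. 10 is empty.

Several ingredients have appeared elsewhere. The principle that critical values produce singularities of a density goes back to Van Hove [4]. It does not apply directly here, because all critical points other than the independent tables lie on the boundary of the simplex, where $M$ is not differentiable. Their contributions might also cancel. The critical tables themselves occur in the study of maximizers of information divergence, in work of Ay [5] and Rauh [6]. The numbers $-\log\mathrm{val}(A)$ occur in Shannon's formula for zero-error feedback capacity [7]. We know of no earlier work connecting them with the posterior density.

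Section 2 treats the mutual information. Section 3 treats chi-squared and the entropic prior.

## 2. CALCULATIONS FOR THE POSTERIOR DENSITY

Sections 2a and 2b fix coordinates and notation. Section 2c relates critical tables to games, and Sec. 2d contains four intermediate results on integrals. The conclusions about $f_\nu$ are collected in Sec. 2e. Three longer calculations are deferred to the appendices.

## 2a. THE INTEGRALS IN LOGARITHMIC COORDINATES.

Write

$$I[g,\nu]=\int g(\mathbf p)\prod_c p_c^{\nu_c-1}\,d\mathbf p, \tag{3}$$

with the integral taken over the simplex. The posterior average of $g$ is $I[g,\nu]/I[1,\nu]$.

Substitute $p_c=e^{\xi_c}/\sum_{c'}e^{\xi_{c'}}$. Adding a constant to all the $\xi_c$ changes nothing, so we integrate over the hyperplane $\mathcal H=\{\sum_c\xi_c=0\}$. The measure in Eq. (3) becomes a constant times $\prod_cp_c^{\nu_c}\,d\xi$, which decays exponentially in $|\xi|$.

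The *tube* is the set of complex $\zeta$ with $\sum_c\zeta_c=0$ and all $|\mathrm{Im}\,\zeta_c|<\pi/4$. There, any nonempty sum of terms $e^{\zeta_c}$ has argument in $(-\pi/4,\pi/4)$. Its modulus is between $2^{-1/2}$ and 1 times its value at $\mathrm{Re}\,\zeta$. So every subset sum $\rho$ of the $p_c$ satisfies

$$|\arg\rho(\zeta)|<\pi/2,\qquad 2^{-1/2}\le|\rho(\zeta)|/\rho(\mathrm{Re}\,\zeta)\le2^{1/2}. \tag{4}$$

It follows that $\rho\log\rho$, $M$ and $\chi^2$ are bounded and holomorphic on the tube, and that the weight still decays exponentially there.

Call a smooth function on $\mathcal H$ *tame* if it and all its derivatives are bounded. Smooth functions on the closed simplex are tame. By Eq. (4) and Cauchy's estimates, so are $M$, the first derivatives of each $\log\rho$, and every bounded product of real powers of subset sums.

Differentiating Eq. (1) gives

$$\frac{\partial M}{\partial\xi_c}=p_c\ell_c,\qquad \ell_{ij}\equiv\log\frac{p_{ij}}{x_iy_j}-M. \tag{5}$$

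Since $x_i,y_j\ge p_{ij}$, the product $p_c\ell_c$ extends continuously to the closed simplex, with value 0 where $p_c=0$.

## 2b. NOTATION.

A table in the closed simplex is *flat* if $p_c\ell_c=0$ for every $c$. Equivalently, each $p_{ij}$ equals either 0 or $e^Mx_iy_j$. We identify the support of a table with a 0-1 matrix.

A 0-1 matrix $A$ is *balanced*, with value $v>0$, if there are strictly positive probability vectors $x,y$ such that

$$A^Tx=v\mathbf 1,\qquad Ay=v\mathbf 1. \tag{6}$$

In that case $\mathrm{val}(A)=v$.

Let $A$ be a balanced $r\times s$ matrix with value $v=e^{-t}$, rank $q$, and $|A|$ entries equal to 1. Denote by $\mathcal K_A$ the set of flat tables with support $A$. Define

$$d=|A|-r-s+2q-1,\qquad b=\sum_{c:\,A_c=0}\nu_c,\qquad a=b+d/2, \tag{7}$$

$$m_A(\omega)=e^{i\omega t}\,e^{i\pi(|A|-r-s+1-2b)/4}\,\omega^{-a}(\log\omega)^{-b}. \tag{8}$$

Limits in $\omega$ are taken as $\omega\to+\infty$. A function of $\omega$ is *rapidly decreasing* if it is $O(\omega^{-K})$ for every $K$.

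## 2c. FLAT TABLES AND GAME VALUES.

Theorem 1 identifies the values of $M$ on flat tables. Part (1.1) is a form of the Shapley–Snow theorem [8].

**Theorem 1.**

(1.1) Every win-lose game of value $v>0$ has a nonsingular square submatrix that is balanced with value $v$.

(1.2) Every positive value of a win-lose game with at most $r$ rows and $s$ columns lies in $V_k$. Every $v\in V_k$ is the value of a balanced $r\times s$ matrix.

(1.3) The set of values of $M$ on flat tables is $T_k$.

(1.4) If $A$ and $B$ are balanced with the same size and value, and $A\le B$ entrywise, then $A=B$.

Proof: The submatrix on the supports of two optimal strategies is balanced with value $v$. Take a minimal submatrix $B$ with this property, with vectors $x,y$ as in Eq. (6). Suppose $Bw=0$ with $w\ne0$. Then $v\sum_jw_j=x^TBw=0$, so we may move $y$ in the direction $w$ until a coordinate vanishes. This contradicts minimality. Thus the columns of $B$ are independent, and likewise the rows, which proves (1.1).

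Duplicating a row or column preserves balance and value. So (1.2) follows from (1.1).

If Eq. (6) holds, the table

$$p_{ij}=A_{ij}x_iy_j/v \tag{9}$$

has marginals $x,y$ and is flat with $M=-\log v$. Conversely, delete the zero rows and columns of a flat table. What remains has the form (9) with $v=e^{-M}$, and summing over rows and columns gives Eq. (6). With (1.2), this proves (1.3).

For (1.4), take the vector $x$ belonging to $A$ and the vector $y$ belonging to $B$. Then $x^T(B-A)y=v-v=0$. QED.

**Theorem 2.** For $k\ge2$,

(2.1) $V_{k-1}\subset V_k$ and $|V_k|\ge2|V_{k-1}|$;

(2.2) $k^{(1/64-o(1))k}\le|V_k|\le(k+1)^{k+1}$.

Proof: The inclusion follows by duplicating a row and a column. If $A$ has value $v$, then $\mathrm{diag}(A,1)$ has value $v/(1+v)$, and $\mathbf 1\mathbf 1^T-A^T$ has value $1-v$. The first operation gives $|V_{k-1}|$ elements of $V_k\cap(0,\frac12]$, and the second reflects them about $\frac12$. Together with the value 1, this proves (2.1).

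For $B$ as in (1.1) we have $v=\det B/(\mathbf 1^T\mathrm{adj}(B)\mathbf 1)$. Up to sign, the denominator is the determinant of a 0-1 matrix of order at most $k+1$, obtained by bordering $B$. Hadamard's inequality bounds it by $(k+1)^{(k+1)/2}$, which gives the upper bound. The lower bound is proved in App. C. QED.

Values in $(0,1)$ lie in $[1/k,1-1/k]$, and the largest 0-1 determinants of orders 4 and 5 are 3 and 5. With (2.1), these facts give the lists for $T_3$ and $T_4$ in Sec. 1.

## 2d. CONTOUR AND OSCILLATORY INTEGRALS.

Theorem 3 is the criterion for analyticity. Theorem 4 localizes Fourier integrals near flat tables, and Thm. 5 evaluates the local contributions. Theorem 6 transfers a singularity from one value of $\nu$ to almost all.

Call $t$ a *limiting critical value* of a function $F$ on $\mathcal H$ if $F\to t$ and $\nabla F\to0$ along some sequence.

**Theorem 3.** Let $F$ be bounded and holomorphic on the tube, and real on $\mathcal H$. Let $w$ be holomorphic and exponentially decaying on the tube, and positive on $\mathcal H$. If $t$ is not a limiting critical value of $F$, then the image of $w\,d\xi$ under $F$ has a real-analytic density near $t$.

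Proof: Put $\zeta_\tau(\xi)=\xi+i\tau\nabla F(\xi)$. The derivatives of $F$ are bounded on a narrower tube. By Taylor's formula there is a $\tau_0>0$ such that, for $0\le\tau\le\tau_0$ and all $\xi$,

$$\mathrm{Im}\,F(\zeta_\tau)\ge\tfrac\tau2|\nabla F|^2,\qquad|\mathrm{Re}\,F(\zeta_\tau)-F(\xi)|\le\tfrac\tau2|\nabla F|^2. \tag{10}$$

Fix $z$ with $\mathrm{Im}\,z<0$. Then $|F(\zeta_\tau)-z|\ge|\mathrm{Im}\,z|$ throughout the deformation. A holomorphic form of top degree is closed, and the decay of $w$ removes boundary terms at infinity. Stokes' theorem therefore gives

$$G(z)\equiv\int_{\mathcal H}\frac{w\,d\xi}{F-z}=\int_{\mathcal H}\frac{w(\zeta_{\tau_0})\det(1+i\tau_0\nabla^2F)}{F(\zeta_{\tau_0})-z}\,d\xi .$$

By Eq. (10) and the hypothesis, $F(\zeta_{\tau_0})$ stays a positive distance from $t$. The right side thus continues $G$ holomorphically to a disc about $t$. By Stieltjes inversion, the image measure has the analytic density $-\pi^{-1}\mathrm{Im}\,G$ near $t$. QED.

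To measure how far a table is from being flat, define

$$\Lambda=\sum_cp_c\ell_c\tanh\ell_c\ \ge\ \tfrac34\sum_cp_c\min(|\ell_c|,\ell_c^2). \tag{11}$$

**Theorem 4.** Let $u$ be tame. For every positive integer $K$ and all $\omega>0$,

$$|I[ue^{i\omega M},\nu]|\le C\,I[\mathbf 1_{\mathrm{supp}\,u}\,(1+\omega\Lambda)^{-K},\nu], \tag{12}$$

where $C$ depends on $u$ only through bounds on its derivatives of order at most $K$. In particular, the left side is rapidly decreasing if the support of $u$ in the closed simplex contains no flat table.

Proof: Put $h_c=\tanh\ell_c$, which is tame, and $D=\sum_ch_c\,\partial/\partial\xi_c$. Then $DM=\Lambda$. We first show that

$$|D^j\Lambda|\le C_j\Lambda\quad\text{for all }j. \tag{13}$$

Let $g_c=\sqrt{p_c}\,h_c$ and $\lambda_c=p_c\ell_ch_c$. Both are tame, and $g_c^2\le\lambda_c$. Let $\mathcal I$ be the set of combinations, with tame coefficients, of the $g_c$ and the $\lambda_c$. Let $\mathcal J$ be the set of such combinations of the products $g_cg_{c'}$ and the $\lambda_c$. Then $\Lambda\in\mathcal J$, every member of $\mathcal J$ is $O(\Lambda)$, and $g_c\mathcal I\subset\mathcal J$. Now

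$$D\ell_{ij}=h_{ij}-\sum_l\frac{p_{il}}{x_i}h_{il}-\sum_l\frac{p_{lj}}{y_j}h_{lj}+\sum_cp_ch_c-\Lambda .$$

The coefficients $\sqrt{p_{ij}p_{il}}/x_i$ and $\sqrt{p_{ij}p_{lj}}/y_j$ are tame, so $\sqrt{p_c}\,D\ell_c\in\mathcal I$. Consequently

$$Dg_c=\tfrac12(D\log p_c)g_c+(1-h_c^2)\sqrt{p_c}\,D\ell_c\in\mathcal I,$$

$$D\lambda_c=(D\log p_c)\lambda_c+\Big(1+\frac{2\ell_c}{\sinh2\ell_c}\Big)g_c\sqrt{p_c}\,D\ell_c\in\mathcal J .$$

Thus $D\mathcal J\subset\mathcal J$, which proves Eq. (13).

The operator $(1+i\omega\Lambda)^{-1}(1+D)$ fixes $e^{i\omega M}$. The transpose of $D$ with respect to $\prod p_c^{\nu_c}d\xi$ is $-D$ plus a tame function. By Eq. (13), each $D^j(1+i\omega\Lambda)^{-1}$ is $O((1+\omega\Lambda)^{-1})$. Integrating by parts $K$ times gives Eq. (12).

Finally, $\Lambda$ is at least a positive constant times $\sum_c(p_c\ell_c)^2$. This sum is bounded away from 0 on any compact set without flat tables. QED.

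**Theorem 5.** Let $A$ be a balanced $r\times s$ matrix. Each point of $\mathcal K_A$ has a neighborhood in the closed simplex such that, for every smooth $u\ge0$ supported there,

$$I[ue^{i\omega M},\nu]\,/\,m_A(\omega)\to C(u)\ge0 .$$

Moreover $C(u)>0$ unless $u$ vanishes on $\mathcal K_A$.

Proof: Equation (9) parametrizes $\mathcal K_A$ by the positive solutions of Eq. (6), which are recovered as the marginals. So $\mathcal K_A$ is a manifold of dimension $r+s-2q$. It consists of critical points of $M$ on the face with support $A$.

Write a tangent vector to this face as $(p_cg_c)$, where $g$ has mean zero in $L^2(\mathbf p)$. Let $P$ and $Q$ be the orthogonal projections onto the spaces $\mathcal R$ and $\mathcal C$ of mean-zero functions of the row and of the column. The Hessian of $M$ is

$$\|g\|^2-\|Pg\|^2-\|Qg\|^2=\langle g,Lg\rangle,\qquad L=1-P-Q. \tag{14}$$

Conditional expectation from column functions to row functions has matrix $(A_{ij}y_j/v)$, of rank $q$. It preserves constants and means, so its restriction $P_0:\mathcal C\to\mathcal R$ has rank $q-1$.

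Let $\Sigma$ be the addition map on $\mathcal R\oplus\mathcal C$. Then $P+Q=\Sigma\Sigma^*$ has the same nonzero eigenvalues as

$$\Sigma^*\Sigma=\begin{pmatrix}1&P_0\\P_0^*&1\end{pmatrix}.$$

Exactly $q-1$ of these exceed 1, and exactly $r+s-2q$ equal 1. The face has dimension $|A|-1$. Hence $L$ has $q-1$ negative, $r+s-2q$ zero, and $|A|-r-s+q$ positive eigenvalues. Its kernel is therefore the tangent space of $\mathcal K_A$. Transversally, it is nondegenerate of rank $d$ and signature $|A|-r-s+1$.

Use as local coordinates the cells $z=(p_c)_{A_c=0}$, coordinates $\kappa$ along $\mathcal K_A$, and $d$ transverse coordinates $\sigma$ in the face. All marginals are positive, so $M-\sum z_c\log z_c$ is smooth, including at $z=0$. By the Morse lemma with parameters [9, App. C.6], we may choose $\sigma$ so that

$$M=\sum z_c\log z_c+G(\kappa,z)+\tfrac12\sum_{l=1}^d\pm\sigma_l^2,\qquad G(\kappa,0)=t .$$

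Stationary phase in $\sigma$ [9, Sec. 7.7] produces the factor $(2\pi/\omega)^{d/2}e^{i\pi(|A|-r-s+1)/4}$. It leaves an amplitude $U_\omega(\kappa,z)$ that converges with all its derivatives. At $z=0$ the limit is a positive function times $u|_{\mathcal K_A}$. If $A$ has no zeros, the proof is complete.

Otherwise put $z=\rho\vartheta$ with $\sum\vartheta_c=1$. The weight in $z$ becomes $\rho^{b-1}d\rho\prod\vartheta_c^{\nu_c-1}d\vartheta$. The remaining phase is $t+\rho\log\rho+\rho\gamma$, where

$$\gamma=\sum\vartheta_c\log\vartheta_c+\big(G(\kappa,\rho\vartheta)-t\big)/\rho .$$

This function and its $\rho$-derivatives are bounded uniformly in $\kappa$ and $\vartheta$. For a small enough neighborhood, App. A applies. It shows that $(\omega\log\omega)^b$ times the $\rho$-integral converges boundedly to $\Gamma(b)e^{-i\pi b/2}\lim U_\omega(\kappa,0)$. Integrating over $\kappa$ and $\vartheta$ gives the result. QED.

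**Theorem 6.** Let $F$ and $u$ be bounded measurable real functions on the simplex. Let $Z$ be the set of $\nu\in(0,\infty)^{rs}$ for which $I[ue^{i\omega F},\nu]$ is rapidly decreasing. Then $Z$ is either the whole orthant or a Lebesgue null set.

Proof: The set $Z$ is Borel. Fix all parameters except one, $\nu_c=z$, and call the integral $g_\omega(z)$. It is holomorphic on each half-plane $\mathrm{Re}\,z>\epsilon>0$, and bounded there uniformly in $\omega$.

Suppose $g_\omega(z)$ is rapidly decreasing for $z$ in a set of positive length. For each $K$, discard a small part of this set, on which $\sup_{\omega\ge1}\omega^K|g_\omega|$ is large. This leaves a compact set $E\subset(0,\infty)$ of positive length on which $|g_\omega|\le C_K\omega^{-K}$ for all $K$.

Take any $z>0$ outside $E$, and a half-plane as above containing $z$ and $E$. Since $E$ has positive capacity, it has harmonic measure $\theta>0$ at $z$ in the half-plane minus $E$. The two-constants theorem [10, Sec. 4.3] gives

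$$|g_\omega(z)|\le C\,(C_K\omega^{-K})^{\theta}\quad\text{for every }K .$$

So each coordinate line in the orthant either lies in $Z$ or meets it in a null set.

Suppose $Z$ has positive measure. By Fubini's theorem, it contains the lines in the first direction over a set of positive measure. Hence every slice with the first coordinate fixed has positive measure. Induction on the number of coordinates shows that every such slice is full. QED.

## 2e. BREAKPOINTS FOR THE MUTUAL INFORMATION.

**Theorem 7.** For every $\nu\in(0,\infty)^{rs}$, the density $f_\nu$ is real-analytic off $T_k$.

Proof: By Eq. (5) and compactness of the closed simplex, any limiting critical value of $M$ is its value at a flat table. Apply (1.3) and Thm. 3. QED.

Now fix $t\in T_k$. Choose a compact interval $U$ with $t$ in its interior and $U\cap T_k=\{t\}$. Choose a smooth $\phi\ge0$ supported in $U$ and equal to 1 near $t$. Put

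$$\Phi(\omega,\nu)=I[\phi(M)e^{i\omega M},\nu]. \tag{15}$$

Up to normalization this is the Fourier transform of $\phi f_\nu$. By Thm. 7, $t$ is a breakpoint exactly when $\Phi$ is not rapidly decreasing.

We say that the breakpoint has *order* $(a,b)$ if $|\Phi|\sim C\omega^{-a}(\log\omega)^{-b}$ with $C>0$. Near such a point, $f_\nu$ is of class $C^j$ for $j<a-1$, and is not of class $C^j$ for $j>a$.

**Theorem 8.** Let $r=s=k$. For every $\nu$, every $t\in T_k\setminus T_{k-1}$ is a breakpoint. Its order is the lexicographically least pair $(a,b)$ of Eq. (7), over balanced $k\times k$ matrices of value $e^{-t}$. In particular, there are at least $|V_k|/2$ breakpoints.

Proof: Take a flat table with $M=t$ and delete its zero rows and columns. By (1.1), its support contains a nonsingular square submatrix of value $e^{-t}$. Since $t\notin T_{k-1}$, that submatrix has order $k$. So the support is a nonsingular balanced $k\times k$ matrix $A$, and Eqs. (6) and (9) determine the table from $A$.

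There are thus finitely many such tables. A partition of unity and Thms. 4 and 5 give

$$\Phi(\omega,\nu)=\sum_A\big(C_A+o(1)\big)\,m_A(\omega),\qquad C_A>0 .$$

Here $q=k$, so $|A|=2(a-b)+1$. By Eq. (8), terms with the same pair $(a,b)$ have the same phase. The leading terms therefore cannot cancel. The count follows from (2.1). QED.

As an example, take $t=\log\frac{k}{k-1}$. Summing the equations in (6) shows that a balanced $k\times k$ matrix of value $1/k$ is a permutation matrix. The relevant matrices are the complements of these, and the order is found by solving an assignment problem:

$$b=\min_\pi\sum_i\nu_{i\pi(i)},\qquad a=b+\frac{k^2-k-1}{2}.$$

For a uniformly random $3\times3$ table, the breakpoint at $\log\frac32$ has order $(\frac{11}2,3)$.

For other $t$, flat tables can form families that reach tables with zero marginals. The next result uses the data to single out one family.

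**Theorem 9.** Let $t\in T_k$, and let $A$ be a balanced $r\times s$ matrix of value $e^{-t}$. Choose the $\nu_c>0$ with $A_c=0$ arbitrarily; this fixes $a$ and $b$. If $\nu_c\ge5a+3$ whenever $A_c=1$, then $t$ is a breakpoint of order $(a,b)$.

Proof: Put $W=\prod_{A_c=1}p_c$. Take a smooth nonincreasing $\psi$ equal to 1 on $(-\infty,-1]$ and to 0 on $[0,\infty)$. For $\eta>0$, let $u_\eta=\phi(M)\,\psi(\log(W/\eta))$.

The functions $u_\eta$ are tame, with bounds independent of $\eta$. On the support of $u_\eta$ we have $M\in U$ and $\prod_{A_c=1}p_c^{\nu_c-1}\le\eta W^{5a+1}$. By Thm. 4 and Eq. (B.2) of App. B,

$$|I[u_\eta e^{i\omega M},\nu]|\le C\eta\,|m_A(\omega)| \tag{16}$$

for large $\omega$, with $C$ independent of $\eta$.

The remaining amplitude $\phi(M)-u_\eta$ is supported in the compact set $\{W\ge\eta/e,\ M\in U\}$. A flat table in this set has $M=t$, and its support is balanced and contains $A$. By (1.4), it lies in $\mathcal K_A$. Near such tables $\phi(M)=1$, so the amplitude is smooth there. A finite partition of unity and Thms. 4 and 5 give

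$$I[(\phi(M)-u_\eta)e^{i\omega M},\nu]\,/\,m_A(\omega)\to C_\eta .$$

By the positivity in Thm. 5, $C_\eta$ is positive for small $\eta$ and does not decrease as $\eta$ decreases. By Eq. (16), $\limsup|\Phi/m_A-C_\eta|\le C\eta$. Letting $\eta\to0$ shows that $\Phi/m_A$ has a finite positive limit. QED.

For any prior, including the uniform one, the hypothesis holds once enough samples have fallen in each cell of $A$.

**Theorem 10.** For Lebesgue-almost every $\alpha\in(0,\infty)^{rs}$ and every table of counts $\mathbf n$, the set of breakpoints of $f_{\mathbf n+\alpha}$ is exactly $T_k$.

Proof: For $t\in T_k$, let $Z_t$ be the set of $\nu$ for which $t$ is not a breakpoint. By (1.2) and Thm. 9, it is not the whole orthant. By Thm. 6, it is null. Exclude the priors in the countably many sets $Z_t-\mathbf n$, and apply Thm. 7. QED.

## 3. EXTENSION TO CHI-SQUARED AND THE ENTROPIC PRIOR

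On a flat table $\chi^2=e^M-1$. This suggests that the same games govern chi-squared. Unlike $M$, however, $\chi^2$ has no continuous extension to the closed simplex, so a separate argument is needed.

**Theorem 11.** For every $\nu$, the posterior density of $\chi^2$ is real-analytic off $\{1/v-1:\ v\in V_k\}$.

Proof: By Thm. 3, it suffices to locate the limiting critical values. Put $R_{ij}=p_{ij}/x_i$ and $C_{ij}=p_{ij}/y_j$. Then $1+\chi^2=\sum R_{ij}C_{ij}$, and

$$\frac{\partial\chi^2}{\partial\xi_{ij}}=2R_{ij}C_{ij}-R_{ij}\sum_lR_{il}C_{il}-C_{ij}\sum_lR_{lj}C_{lj}. \tag{17}$$

Take a sequence along which these derivatives tend to 0 and $R,C$ converge. Form the bipartite graph whose edges are the cells with $R_{ij}C_{ij}>0$ in the limit. It has an edge, since $\chi^2\ge0$. Let $\Gamma$ be a connected component containing an edge.

If row $i$ belongs to $\Gamma$ and $R_{ij}>0$ in the limit, Eq. (17) forces $(i,j)$ to be an edge. The corresponding statement holds for columns. Ratios of entries of $\mathbf p$ on adjacent edges have finite positive limits. Hence the normalized restriction of $\mathbf p$ to the edges of $\Gamma$ converges to a table $\mathbf p^\Gamma$. This table is positive on those edges, and its conditional probabilities are the limiting $R$ and $C$.

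Put $w_{ij}=p^\Gamma_{ij}/(x_i^\Gamma y_j^\Gamma)$. In $L^2(\mathbf p^\Gamma)$, the vanishing of (17) reads

$$2w=E[w\mid i]+E[w\mid j].$$

Both conditional expectations are orthogonal projections, so both must equal $w$. By connectedness, $w$ is a constant $1/v_\Gamma$. Thus $\Gamma$ is balanced with value $v_\Gamma$, and

$$\lim\,(1+\chi^2)=\sum_\Gamma1/v_\Gamma\equiv1/v .$$

Giving the components weights $v/v_\Gamma$ shows that their block-diagonal sum is balanced with value $v$. By (1.2), $v\in V_k$. QED.

**Theorem 12.** For every Dirichlet prior and every $v\in V_k$, the point $1/v-1$ is a breakpoint of the posterior density of $\chi^2$ for some data. For almost every Dirichlet prior and all data, the breakpoints are exactly these points.

Proof: The second statement follows from the first and Thms. 6 and 11, as in Thm. 10. For the first, fix $\alpha$ and put $F=1+\chi^2-1/v$. Take a balanced $r\times s$ matrix $A$ of value $v$ and a point of $\mathcal K_A$.

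We begin with a local calculation. On the face with support $A$, we have $1+\chi^2=e^M\sum p_ce^{\ell_c}$. In the notation of Eq. (14), $\ell=Lg+O(\|g\|^2)$. Since $\sum p_c\ell_c=0$, the point is critical, and the Hessian of $\log(1+\chi^2)$ is $L+L^2$.

The kernel of this Hessian is $\ker L\oplus\ker(L+1)$. The second summand consists of the mean-zero functions constant on each connected component of $A$. Rescaling the components preserves $\chi^2$ on the face. So the rescaled tables of $\mathcal K_A$ form, locally, a critical manifold whose tangent space is the whole kernel. For each cell outside $A$, we have $\partial\chi^2/\partial p_c=-2/v$ at the chosen point.

Repeat the proof of Thm. 5, now without the terms $z_c\log z_c$. The $\rho$-integral has phase $\rho\gamma(\rho)$ with $\gamma(0)<0$, and contributes the usual endpoint factor $\Gamma(b)e^{-i\pi b/2}(\omega|\gamma(0)|)^{-b}$. For a suitable smooth bump function $u_0$, we obtain

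$$I[u_0e^{i\omega F},\alpha]\sim C\omega^{-a'},\qquad C\ne0,\quad a'>0. \tag{18}$$

To pass from $u_0$ to actual data, consider

$$Z_u(z)=I[(F+i0)^zu,\alpha],\qquad\mathrm{Re}\,z>0,$$

where $(F+i0)^z=e^{i\pi z}|F|^z$ for $F<0$. We use the method of Atiyah [11]. Hironaka's theorem provides a proper real-analytic change of variables, invertible off a null set, with the following property. Locally, its Jacobian, the $p_c$, the marginals and the numerator of $F$ are all monomials times nonvanishing functions.

Thus $Z_u$ is a finite sum of integrals of smooth functions against monomials whose exponents are affine in $z$. These converge also for slightly negative $z$. They continue meromorphically to the whole plane, with Laurent coefficients that are compactly supported distributions in $u$.

Suppose that no data set makes $1/v-1$ a breakpoint. The distributions $(x+i0)^z$ on the line are entire in $z$ and smooth away from $x=0$ [9, Sec. 3.2]. So $Z_u$ is entire for every monomial $u=\prod p_c^{n_c}$. The polar coefficients then annihilate all polynomials, and hence vanish. Therefore $Z_{u_0}$ is entire.

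On the other hand, for $-a'<z<0$,

$$\Gamma(-z)e^{-i\pi z/2}Z_{u_0}(z)=\int_0^\infty\omega^{-z-1}I[u_0e^{i\omega F},\alpha]\,d\omega .$$

For $z$ near 0, this follows from the gamma integral by replacing $F$ with $F+i\epsilon$ and letting $\epsilon\to0$. It extends to the whole interval by analytic continuation. By Eq. (18), the right side is unbounded as $z$ decreases to $-a'$. The left side is bounded, a contradiction. QED.

Wolf and Wolpert also consider the entropic prior, proportional to $e^{\beta S}$, where $S$ is the Shannon entropy of $\mathbf p$. By Eq. (4), $S$ is bounded and holomorphic on the tube. The factor $e^{\beta S}$ can therefore be included in the weight $w$ of Thm. 3, and Thms. 7 and 11 hold for this prior for every real $\beta$.

Theorem 3 also applies to $S$ itself. Since $\partial S/\partial\xi_c=-p_c(\log p_c+S)$, its posterior density is analytic off $\log1,\dots,\log(rs)$. For a $k\times k$ table, the densities of the joint and marginal entropies thus have at most $k^2$ breakpoints each. Their signed sum $M$ has $k^{\Theta(k)}$.

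## APPENDICES

## A. AN ENDPOINT INTEGRAL

**Theorem A.1.** Let $b>0$ and $0<\rho_0\le e^{-3}$. Let $\gamma$ be real and smooth on $[0,\rho_0]$, with $1+|\gamma|+|\rho\gamma'|\le\frac12\log(1/\rho)$. Let $U_\omega$ be smooth, supported in $[0,\rho_0)$, and uniformly convergent with all its derivatives to $U_\infty$. Then

$$(\omega\log\omega)^b\int_0^{\rho_0}e^{i\omega(\rho\log\rho+\rho\gamma)}\,U_\omega\,\rho^{b-1}d\rho\ \to\ \Gamma(b)e^{-i\pi b/2}U_\infty(0).$$

The left side is bounded in terms of $b$ and bounds on finitely many derivatives of $\gamma$ and $U_\omega$.

Proof: Put $\tau=\rho(\log(1/\rho)-\gamma)$. This function is increasing and less than $1/e$. It satisfies $\rho\le2\tau/\log(1/\tau)$, and $\rho\sim\tau/\log(1/\tau)$ as $\tau\to0$.

The ratio $\varphi=\tau/(\rho\tau')$ tends to 1 at the origin. It is bounded together with all its $\rho\partial_\rho$-derivatives, and $\tau\partial_\tau=\varphi\,\rho\partial_\rho$. With $\sigma=\omega\tau$, the left side becomes

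$$\int_0^\infty e^{-i\sigma}B_\omega(\sigma)\,\frac{d\sigma}{\sigma},\qquad B_\omega=(\rho\,\omega\log\omega)^b\,\varphi\,U_\omega .$$

Since $\log\omega\le(1+\sigma)\log(1/\tau)$, we have

$$|(\sigma\partial_\sigma)^jB_\omega|\le C_j\,\sigma^b(1+\sigma)^b. \tag{A.1}$$

Also $B_\omega\to U_\infty(0)\sigma^b$ pointwise. By Eq. (A.1) and the Arzelà–Ascoli theorem, the derivatives converge too.

The operator $(1-i\sigma)^{-1}(1+\sigma\partial_\sigma)$ fixes $e^{-i\sigma}$. Use it to integrate by parts $K>2b$ times. The new integrand is $O(\sigma^b(1+\sigma)^{b-K})$, which is integrable against $d\sigma/\sigma$. This gives the stated bound and the existence of the limit.

It also shows that the limit is the same for every family satisfying Eq. (A.1) with the same pointwise limit. The family $U_\infty(0)\sigma^be^{-\epsilon\sigma}$ has integral $U_\infty(0)\Gamma(b)(\epsilon+i)^{-b}$. Let $\epsilon\to0$. QED.

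## B. THE VOLUME OF NEARLY FLAT TABLES

Let $A$, $U$ and $W$ be as in Thm. 9, and put $v=e^{-t}$. Let $\mu$ be the finite measure $W^{5a+1}\prod_{A_c=0}p_c^{\nu_c-1}\,d\mathbf p$, restricted to $\{M\in U\}$.

**Theorem B.1.** For small $\epsilon$ and large $\omega$, and for $K>2a$,

$$\mu\{\Lambda\le\epsilon\}\le C\epsilon^a\,(\log(1/\epsilon))^{-b}, \tag{B.1}$$

$$\int(1+\omega\Lambda)^{-K}d\mu\le C\omega^{-a}(\log\omega)^{-b}. \tag{B.2}$$

Proof: The region $W<\epsilon^{1/5}$ has measure $O(\epsilon^{a+1/5})$ and may be ignored. Suppose $W\ge\epsilon^{1/5}$, $\Lambda\le\epsilon$ and $M\in U$. Put $\delta=\sqrt\epsilon/W\le\epsilon^{3/10}$. Every row and column of $A$ contains a 1, so all marginals are at least $W$. Hence $e^Mx_iy_j\ge W^2$.

Let $B$ be the 0-1 matrix of cells with $\ell_c\ge-1$. For these cells $p_c\ge W^2/e$, so Eq. (11) gives $\ell_c=O(\delta)$.

For the other cells, Eq. (11) gives $p_c\le p_c|\ell_c|\le4\epsilon/3$. It follows that $|\ell_c|\ge\log(3W^2/4\epsilon)\ge\frac12\log(1/\epsilon)$. Therefore

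$$p_c=O\big(\epsilon/\log(1/\epsilon)\big)\qquad\text{if }B_c=0. \tag{B.3}$$

Cells of $A$ have $p_c\ge W$, so $A\le B$.

Sum $p_{ij}/x_i$ along rows and $p_{ij}/y_j$ along columns. This gives

$$By=e^{-M}\mathbf 1+O(\delta),\qquad B^Tx=e^{-M}\mathbf 1+O(\delta).$$

Thus $\mathrm{val}(B)=e^{-M}+O(\delta)$. This value is positive, so by (1.2) it lies in the finite set $V_k$. Since $U\cap T_k=\{t\}$, for small $\epsilon$ we must have $\mathrm{val}(B)=v$ and $e^{-M}=v+O(\delta)$.

Fix a positive probability vector $x^*$ with $A^Tx^*=v\mathbf 1$. Then $x^{*T}(B-A)y=O(\delta)$. If $B\ne A$, the left side is at least $\epsilon^{1/5}\min_ix_i^*$, which is impossible for small $\epsilon$. So $B=A$.

It follows that $(x,y)$ is within $O(\delta)$ of the affine space defined by Eq. (6), which has dimension $r+s-2q$. On the cells of $A$, we also have $p_{ij}=x_iy_j/v+O(\delta)$. The vector of these cells is therefore within $O(\delta)$ of a fixed Lipschitz image of a bounded subset of $\mathbb R^{r+s-2q}$. That neighborhood is covered by $O(\delta^{-(r+s-2q)})$ balls of radius $O(\delta)$.

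Use as coordinates the cells outside $A$ and all but one of the cells in $A$. The latter $|A|-1$ coordinates are confined to a set of volume $O(\delta^d)$. By Eq. (B.3), the region $2^{-j-1}<W\le2^{-j}$ contributes at most

$$C\,2^{-j(5a+1)}\,(2^j\sqrt\epsilon)^d\,\big(\epsilon/\log(1/\epsilon)\big)^b .$$

Since $5a+1>d$, summing over $j$ proves Eq. (B.1).

The integral in Eq. (B.2) is at most $\sum_{j\ge0}2^{-K(j-1)}\mu\{\Lambda\le2^j/\omega\}$. Apply Eq. (B.1) to the terms with $2^j\le\sqrt\omega$. The remaining terms total $O(\omega^{-K/2})$. QED.

## C. CONSTRUCTING MANY GAME VALUES

Hadamard matrices underlie the ill-conditioned matrices of Alon and Vũ [12]. Hansen, Ibsen-Jensen, Podolskii and Tsigaridas [13] used those to build win-lose games whose optimal strategies contain very small probabilities. The construction below is in the same spirit, but prescribes the digits of a number that determines the value. Its last step adapts a block substitution from [13].

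**Theorem C.1.** If $m\ge2$ is a power of 2, then $|V_{32m+4}|\ge m^m$.

Proof: Choose digits $d_1,\dots,d_m\in\{0,\dots,m-1\}$. Form a directed graph with a path $1\to\dots\to m$, a further $m-1$ middle vertices, and a final vertex $2m$. Draw edges from each $i\le m$ to $d_i$ of the middle vertices, and from every middle vertex to the final one.

Let $N_{ji}=1$ if $i\to j$ is an edge, and $N_{ji}=0$ otherwise. All in-degrees and out-degrees are at most $m$. So

$$R=(2m-N)^{-1}=\sum_{l\ge0}N^l/(2m)^{l+1}$$

has row and column sums at most $1/m$. Counting paths gives

$$\theta\equiv R_{2m,1}=\sum_{i=1}^md_i\,(2m)^{-i-2}.$$

Different digit strings give different $\theta$.

Let $H$ be a matrix of order $2m$ with entries $\pm1$ and $H^TH=2m$. Let $\mathbf e_i$ denote the unit vectors, and put

$$B=\begin{pmatrix}H&-1\\-N&H^T\end{pmatrix},\qquad Y=\begin{pmatrix}R\mathbf e_1\\HR\mathbf e_1\end{pmatrix},\qquad X=\begin{pmatrix}HR^T\mathbf e_{2m}\\R^T\mathbf e_{2m}\end{pmatrix}.$$

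Then $BY=u\equiv(0,\mathbf e_1)$ and $B^TX=w\equiv(\mathbf e_{2m},0)$, and $w^TY=u^TX=\theta$.

Both $X$ and $Y$ have $\ell^1$ norm at most $(1+2m)/m\le3$. We can therefore write $Y=Y^+-Y^-$ with $Y^\pm\ge0$ and $\sum_j(Y_j^++Y_j^-)=3+\theta$, and likewise for $X$. With $J$ the all-ones matrix, define

$$G=\begin{pmatrix}3&w^T&-w^T\\u&J-B&J+B\\-u&J+B&J-B\end{pmatrix}.$$

Multiplication gives $G(1,Y^+,Y^-)=G^T(1,X^+,X^-)=(3+\theta)\mathbf 1$. So $G$ has value $(3+\theta)/(4+\theta)$.

The matrix $G$ has order $8m+1$ and integer entries between $-1$ and 3. Replace each entry $g$ by a $4\times4$ circulant 0-1 matrix with $g+1$ ones in each row and column. Playing uniformly within blocks shows that the resulting win-lose game has value $(\mathrm{val}(G)+1)/4$. These $m^m$ values are distinct. QED.

Taking the largest admissible $m$ with $32m+4\le k$ gives the lower bound in (2.2).
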